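# ONLINE LEARNING WITH A DELAY ON EVERY EDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online learning in which playing arm $i$ reveals the loss of arm $j$ after $d_{ij}$ rounds, or never. Feedback graphs, constant delays and their combination are the cases in which the matrix $(d_{ij})$ has a single finite value. We determine the minimax regret, up to polylogarithmic factors, for every horizon $T$ and every matrix with $d_{jj}\le d_{ij}$. Against an adaptive adversary, it is optimal to choose one cutoff and discard all slower observations. Against an oblivious adversary, this can be polynomially suboptimal, and the regret is governed by a layered independence number evaluated at all time scales. For example, if $T$ arms lie on a path and information travels one hop per round, the two rates are $T^{3/4}$ and $\sqrt T$. Our algorithm pays for its exploration with the profit from bets on arms that recover. We also show that the optimal oblivious rate is incompatible with the gap-dependent stochastic guarantee known for a single delay.

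## 1 INTRODUCTION

A feedback graph specifies which losses an action reveals (Mannor & Shamir, 2011), and a delay specifies when they are revealed (Joulani et al., 2013). Anonymous (2026) combines the two, motivated by promotions on a social network, and shows that their costs add. In that model, all observations generated by a round arrive together. In a network, however, the response of the targeted user is known first, that of close contacts later, and that of distant users later still. The learner then has a sparse graph for recent rounds and denser graphs for older ones.

Existing results apply to this situation through a cutoff. Let $G_r$ be the graph of the edges with delay less than $r$. The learner can discard the other edges and hold back the remaining observations until they have a common delay. For undirected graphs with independence numbers $\alpha(G_r)$, this gives regret $\tilde O(\min_r\sqrt{(r+\alpha(G_r))T})$.

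We therefore ask: *what is the minimax regret when every edge has its own delay, and can a learner benefit from fast and slow observations at the same time?* The natural attempt is to estimate each loss from the fast edges and to revise the estimate as slow observations arrive. Standard analyses then charge the variance of the first estimate in every round, even though the error is later removed. The learner must also decide which arms to observe quickly. Whenever a poor arm recovers, exploration has to be reorganized, and this can happen polynomially many times.

**Table 1:** Regret up to logarithmic factors. The last column is for graph distances on a grid of fixed dimension $p$ with $K$ arms, where $L=K^{1/(p+1)}\le T$. The quantities $U_T$, $\rho_T$ and $\rho_T^{\rm ad}$ are defined in Section 2.

| | Model | Regret | Grid |
|---|---|---|---|
| Kocák & Carpentier (2023) | no delays | $U_T(G)$, tight | — |
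| Anonymous (2026), with a cutoff | symmetric matrix | $\min_r\sqrt{(r+\alpha(G_r))T}$ | $\sqrt{LT}$ |
| This paper | oblivious adversary | $\rho_T$, tight | $\sqrt T+L$ |
| This paper | adaptive adversary | $\rho_T^{\rm ad}$, tight | $\sqrt{LT}$ |

**Approach.** The algorithm works in phases, within which arms are only demoted. Exploration in a phase is then an online covering problem, and the dual solution of this problem can be rounded to the structure used in our lower bound. A phase ends when some arm recovers. The algorithm keeps a small compounding bet on every arm, so a recovery yields a profit, and the parameters make this profit exceed the cost of a whole phase. The number of phases therefore drops out of the regret. Finally, the size of a bet is a product over past rounds and has an unbiased estimate. Against an oblivious adversary, the noise of the fast observations then costs almost nothing in expectation.

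**Contributions.** Theorem 1 gives matching upper and lower bounds for both adversaries, including directed graphs and short horizons. To our knowledge, it is the first minimax characterization for general edge-dependent delays. For metric delays it reduces to formulas in the packing numbers (Corollary 2). It also reveals a rate $(dT)^{1/3}$, and shows that acyclic subgraphs, rather than independent sets, can determine the regret. Proposition 7 shows that the best-of-both-worlds (BoBW) guarantee for a single delay cannot be combined with the optimal oblivious rate.

## 2 SETTING AND MAIN RESULT

There are $K\ge2$ arms and $T\ge2$ rounds. The learner knows $T$ and a matrix with entries $d_{ij}\in\{0,1,\dots\}\cup\{\infty\}$. In round $s$ it plays $I_s$ and incurs $\ell_{s,I_s}$, where $\ell_s\in[0,1]^K$. For every $j$, it receives $(s,j,\ell_{s,j})$ at the end of round $s+d_{I_sj}$. We assume that $d_{jj}\le d_{ij}$, so no side observation is faster than the direct one. The regret is

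$$\mathbb E\Big[\sum_{t=1}^T\ell_{t,I_t}-\min_j\sum_{t=1}^T\ell_{t,j}\Big].$$

Its minimax value is $\mathcal V_T^{\rm obl}$ when the losses are fixed in advance, and $\mathcal V_T^{\rm ad}$ when $\ell_t$ may depend on $I_1,\dots,I_{t-1}$.

**Delay quantities.** For an integer $r\ge 1$, the graph $G_r$ has an edge $i\to j$ if $d_{ij}<r$. An observation made in round $s$ along such an edge can be used from round $s+r$ on. Let $\tau=\min\{T,1+\max_jd_{jj}\}$. If $\tau<T$ and $r\ge\tau$, then $G_r$ has all self-loops.

**Graph quantities.** Let $m,\kappa\ge1$ be real. An *$(m,\kappa)$-layered set* of a directed graph $G$ is a union of at most $m$ disjoint sets $S_1,S_2,\dots$ such that

- (L1) no arm of $S_l$ has an edge to a different arm of $S_1\cup\dots\cup S_l$;
- (L2) every arm of $[K]$ has at most $\kappa$ out-neighbors in each $S_l$.

Let $\alpha_{m,\kappa}(G)$ be the largest size of such a set. Then $\alpha_{1,\infty}$ is the independence number, $\alpha_{1,\kappa}$ is the packing independence number of Chen et al. (2021), and $\alpha_{\infty,\kappa}$ is the size of a maximum acyclic induced subgraph. Self-loops are ignored for independence and acyclicity.

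Call $R\ge\sqrt{\tau T}$ *feasible* if

$$r\,\alpha_{T/r,\;r/R}(G_r)\le R^2\qquad\text{for every integer } r \text{ with } R<r\le T.\tag{1}$$

The value $T$ is feasible, and increasing $R$ preserves feasibility. Define

$$\rho_T=\inf\{R: R\text{ feasible}\},\qquad \rho_T^{\rm ad}=\min_{\tau\le r\le T}\max\{\sqrt{rT},\,U_T(G_r)\},$$

where $U_T(G)=\inf\{R>0: R\ge T\text{ or }T\alpha_{1,T/R}(G)\le R^2\}$.

**Theorem 1** (Minimax regret). *There are universal constants $c,C>0$ such that, for every matrix and horizon as above,*

$$c\,\rho_T\le\mathcal V_T^{\rm obl}\le C\log^{15}(KT)\,\rho_T,\qquad c\,\rho_T^{\rm ad}\le\mathcal V_T^{\rm ad}\le C\log^{2}(KT)\,\rho_T^{\rm ad}.$$

In (1), the complexity of $G_r$ is multiplied by $r$ rather than by $T$, and the graphs with $r\le R$ do not appear at all. Without delays, both quantities equal $U_T(G)$, which gives another form of the characterization of Kocák & Carpentier (2023).

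**Corollary 2** (Metric delays). *Suppose that $(d_{ij})$ is a metric, and let $P(r)$ be the largest size of a set with pairwise distances at least $r$. Up to universal constant factors,*

$$\rho_T\asymp\max_{1\le r\le T}\min\{r,\sqrt{rP(r)}\},\qquad \rho_T^{\rm ad}\asymp\min\Big\{T,\ \min_{r\ge1}\sqrt{(r+P(r))T}\Big\}.$$

On a grid, $P(r)\asymp1+K/r^p$, which gives Table 1. Two further examples, verified in Appendix F, show the roles of $\kappa$ and $m$.

*A hub.* Let $K>T$ and $\sqrt T\le d\le T$. Every arm observes itself immediately, one arm observes all arms immediately, and all other delays equal $d$. Then $\rho_T\asymp(dT)^{1/3}$.

*Cliques and chains.* Take $b\ge 2$ groups of $b$ arms, with $T=b^4$ and delay $d=b^3$ between groups. If all delays inside a group are zero, then $\rho_T=T^{1/2}$. If inside a group $d_{ij}=0$ for $j\le i$ and $d_{ij}=d$ otherwise, then $\rho_T=T^{5/8}$. Yet for every $r$ and every horizon, the two graphs $G_r$ have the same undelayed complexity.

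## 3 ALGORITHM

We describe the algorithm for an oblivious adversary. Appendix E treats the adaptive case. Fix a feasible $R\le2\rho_T$ and let $\lambda=C_0\log(KT)$, where $C_0$ is a sufficiently large universal constant. From now on, $c$ and $C$ denote universal constants that do not depend on $C_0$. For levels $0\le k\le\log_2T$, set

$$n=\lceil\lambda^4R\rceil,\quad \beta=e^{-\lambda/4},\quad \delta_k=2^k\lambda^2n,\quad \eta_k=\frac1{\lambda\delta_k}.$$

The thresholds are $a_0=0$ and $a_k=\lambda^4\delta_k$ for $k\ge1$. Note that $\tau T\le R^2\le n^2/\lambda^8$.

We may assume $n\le T$, since otherwise the bound is trivial. Time is cut into blocks of $n$ rounds, and the fewer than $n$ remaining rounds are played arbitrarily. A *boundary* is the first round of a block, or the round following the last block.

### 3.1 Phases and levels

A phase consists of consecutive blocks and has a weight vector $w$, which is uniform in the first phase. Every arm starts the phase at level $0$. Levels can only increase, and only at boundaries.

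The *base distribution* $b_t$ is $w$ conditioned on the arms of level $0$, or $w$ itself if there are none. For a phase starting at $t_0$, write

$$\ell_{t,0}=\langle b_t,\ell_t\rangle,\qquad x_{t,j}=\ell_{t,j}-\ell_{t,0},\qquad y_{t,j}=\sum_{t_0\le s<t}x_{s,j}.$$

At a boundary $t>t_0$, the algorithm computes an estimate $\hat y_{t,j}$ (Section 3.3). For an arm $j$ of level $k$, it sets

$$u_j=\beta\exp\big(\eta_k(a_k-\hat y_{t,j})\big).\tag{2}$$

If $\sum_ju_j<1/16$, the phase continues. Each arm with $\hat y_{t,j}\ge a_{k+1}$ is then *demoted* to level $k+1$, unless it is at the last level.

Otherwise the phase ends. The next weight vector is proportional to $w_j\exp(-g_j/(\lambda^8\delta_0))$, where

$$g_j=\begin{cases}\hat y_{t,j}-\delta_0,& j\text{ has level }0,\\ a_1-\lambda^2\delta_1,&\text{otherwise.}\end{cases}\tag{3}$$

### 3.2 Graph exploration at every time scale

Let $\mathcal R=\{n,2n,4n,\dots\}\cap[1,T]$. In each phase, the algorithm runs a fresh *cover* for each of the at most $\lambda^2$ pairs $(k,r)$ with $r\in\mathcal R$. This cover uses the graph $G_r$, the parameter $\kappa=r/R$, and the shrinking sets $A_t$ of arms with level at most $k$.

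The cover maintains vectors $z,z',Y$ and outputs

$$\zeta_{t,i}=z_{t,i}\mathbf 1\{i\in A_t\}+z'_{t,i}.$$

An arm $j$ is *covered* if $\sum_{i:\,i\to j}\zeta_{t,i}\ge1$. Initially $z_i=\beta$ and $Y_j=0$. The phase is cut into windows of $r$ rounds.

- At the start of a window, reset every $z'_i$ to $\beta$ and set the caps $\bar Y_j=2Y_j+\beta$.
- In each round, before producing the output, go through $j\in A_t$. Raise $Y_j$ continuously while $j$ is uncovered and $Y_j<\bar Y_j$. An increase $dY$ multiplies $z'_i$ by $e^{dY/\kappa}$ for every $i\to j$, and multiplies $z_i$ by $e^{dY}$ for every such $i$ in $A_t$.

The exploration rates are

$$f_t=\sum_{k,r}\frac{r}{2^kn^2}\,\zeta^{k,r}_t.\tag{4}$$

By Lemma 3 below, $\|f_t\|_1\le C\lambda^3R^2/n^2\le1/8$ on every path.

### 3.3 Estimates that improve with age

Each block has a *candidate* arm, drawn one block in advance. In round $t$, the algorithm draws a fair coin $c_t\in\{0,1\}$ and, independently, one of the following roles.

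| Role | Probability | Action |
|---|---|---|
| explore $i$ | $f_{t,i}$ | arm $i$ |
| probe current | $1/n$ | the candidate of this block |
| probe next | $1/n$ | the candidate of the next block |
| bet | $1/4$ | see Section 3.4 |
| base | the rest, at least $1/4$ | a draw from $b_t$ |

Let $\hat\ell_{s,0}\in[0,4]$ be $\ell_{s,I_s}\mathbf 1\{\text{role base}\}$ divided by the probability of that role. It is unbiased for $\ell_{s,0}$ and available from round $s+\tau$.

An arm of level $k$ is *$r$-covered* in round $s$ if the cover $(k,r)$ covers it. Round $s$ is *live* for $j$ if $j$ is $n$-covered. For a live round $s\le t-n$, let $r(s,t,j)$ be the largest $r\in\mathcal R$ such that $r\le t-s$ and $j$ is $r$-covered in round $s$. With edges taken in $G_{r(s,t,j)}$, define

$$Q^t_{s,j}=\sum_{i:\,i\to j}f_{s,i},\qquad \hat\ell^{\,t}_{s,j}=\frac{\ell_{s,j}\mathbf 1\{\text{the role of } s\text{ is explore }i\text{ for some }i\to j\}}{Q^t_{s,j}}.$$

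This estimate is unbiased and available in round $t$. Summing over the rounds $s\le t-n$ of the phase that are live for $j$, let

$$\hat y_{t,j}=2\sum_s(1-c_s)\big(\hat\ell^{\,t}_{s,j}-\hat\ell_{s,0}\big).\tag{5}$$

Thus phases, levels and covers use only the observations of rounds with $c_s=0$.

### 3.4 Bets on recovering arms

An *account* is opened for an arm whenever it enters a level, including level $0$ at the start of a phase. It is closed when the arm leaves that level or the phase ends. The account of arm $j$ opened in round $s_0$ at level $k$ has value

$$v_{t,j}=\beta\prod_{s_0\le s<t,\ s\text{ live for }j}(1-2c_s\eta_kx_{s,j}).\tag{6}$$

The algorithm aims to move probability proportional to $v_{t,j}$ from $b_t$ to arm $j$. It does not know $v_{t,j}$, so it uses an estimate.

Let $J$ be the candidate of the current block, let $\pi$ be the distribution from which it was drawn, and let $k,s_0$ describe its open account. Put

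$$\hat v_t=\beta\prod_{s_0\le s\le t-\tau,\ s\text{ live for }J}\big(1-2c_s\eta_k(\tilde\ell_s-\hat\ell_{s,0})\big).\tag{7}$$

Here $\tilde\ell_s$ is $n\ell_{s,J}\mathbf 1\{\text{probe current}\}$ in the current block, $n\ell_{s,J}\mathbf 1\{\text{probe next}\}$ in the previous block, and $\hat\ell^{\,t}_{s,J}$ in earlier blocks. All factors are positive, because $\tilde\ell_s\le2^kn$.

Under the role bet, the algorithm plays $J$ with probability

$$P_t=c_t\,\mathbf 1\{t\text{ live for }J\}\,\min\{1,\hat v_t/\pi_J\},$$

and otherwise draws from $b_t$.

> **Algorithm 1** Learning with a delay matrix
>
> Start the first phase and draw the candidates of the first two blocks uniformly.
>
> At each later boundary, compute (5) and (2), and then:
> 1. If $\sum_ju_j\ge1/16$, update $w$ by (3), start a new phase, and let $\pi$ be uniform.
> 2. Otherwise let $\pi_j=8u_j+(1-8\sum_iu_i)/K$, and carry out the demotions.
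> 3. Draw from $\pi$ the candidate of the block after the one now starting.
>
> In each round, update the covers, compute (4), draw the coin and the role, and play.

## 4 ANALYSIS

Appendices A–C prove the lemmas of this section.

### 4.1 The cost of covering

**Lemma 3** (Cover). *On every path, each cover $(k,r)$ of a phase has the following properties.*

*(a) Each arm belongs to $A_t$ and is uncovered in at most $\lambda r$ rounds.*

*(b) The vector $z_t$ is nondecreasing, and*

$$\max_t\|z_t\|_1+\max_t\|z'_t\|_1+\frac1R\sum_t\|z'_t\|_1\le C\lambda\,\alpha_{T/r,\,r/R}(G_r)\le\frac{C\lambda R^2}{r}.$$

The vector $z$ is placed on arms whose cumulative loss is still close to that of the base distribution, so its cost does not grow with time. The vector $z'$ may be placed on arbitrary arms and is charged in every round.

### 4.2 One good event

**Lemma 4** (Estimates). *There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold.*

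*(a) Every estimate (5) satisfies $|\hat y_{t,j}-y_{t,j}|\le\delta_k$, where $k$ is the level of $j$ in round $t-1$.*

*(b) For every arm $j$ and every interval of rounds, $\big|\sum_s(2c_s-1)\mathbf 1\{s\text{ live for }j\}x_{s,j}\big|\le n$.*

We take $\mathcal E$ to be exactly the event that (a) and (b) hold.

Realize the algorithm with independent random seeds for each round and each candidate. Let $\mathcal C$ be generated by all coins and by the seeds of the rounds with $c_t=0$. The phases, levels, covers, distributions $b_t$ and $\pi$, account values, and the event $\mathcal E$ are all $\mathcal C$-measurable. Let $\bar v_{t,j}$ be the product (6) restricted to $s\le t-\tau$.

**Lemma 5** (Paths and accounts). *On $\mathcal E$, consider an account of arm $j$ at level $k$ that is opened at $s_0$ and closed at $s_1$.*

*(a) $|y_{s_0,j}-a_k|\le\delta_k$.*

*(b) $a_k-\lambda^2\delta_k\le y_{t,j}\le a_{k+1}+2\delta_k$ for $s_0\le t\le s_1$.*

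*(c) $u_j/2\le v_{t,j}\le2u_j$ at every boundary $t\in(s_0,s_1]$.*

*(d) $\bar v_{t,j}\le\pi_j/2$ for $s_0\le t<s_1$, where $\pi$ is the distribution of the candidate of the block of $t$.*

### 4.3 Each completed phase pays for itself

Fix a best arm $j^*$ in hindsight, and let $J_t$ be the candidate in round $t$. Averaging over the role of each round bounds the regret by

$$n+\frac{2T}{n}+\mathbb E\Big[\underbrace{-\sum_tx_{t,j^*}}_{\rm Base}+\underbrace{\sum_t\langle f_t,x_t\rangle}_{\rm Expl}+\underbrace{\frac14\sum_tP_tx_{t,J_t}}_{\rm Bet}\Big].\tag{8}$$

The first two terms account for the remaining rounds and the probes.

**Lemma 6** (The three terms). *Let $N$ be the number of phases. On $\mathcal E$,*

$$\mathrm{Base}\le\lambda^9\delta_0+10N\delta_0,\qquad \mathrm{Expl}\le N\delta_0,\qquad \mathbb E[\mathrm{Bet}\mid\mathcal C]\le n+N\delta_0-(N-1)\frac{\lambda\delta_0}{256}.$$

*Proof of the oblivious upper bound in Theorem 1.* For large $C_0$ we have $\lambda/256\ge12$. The three bounds then sum to at most $\lambda^9\delta_0+12\delta_0+n$, whatever the value of $N$. Outside $\mathcal E$, the three terms sum to at most $3T$, which contributes at most $3$ in expectation. Since $T\le n^2$, the bound (8) is $O(\lambda^{11}n)=O(\lambda^{15}\rho_T)$. □

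## 5 LIMITS OF LATE OBSERVATIONS

Condition (1) is necessary for the following reason. During a window of $r$ rounds, only the edges of $G_r$ carry information about that window. An arm that is tied for the lead may gain $R$ during the window, so the learner must observe it about $r^2/R^2$ times through $G_r$. A layered set lets the adversary charge $R/r$ for each such observation, one layer per window. The total charge is of order $r\alpha_{T/r,r/R}(G_r)/R$, and it must be $O(R)$. Appendix D makes this precise.

The same monitoring is required when the losses happen to be stochastic, which rules out a BoBW guarantee.

**Proposition 7.** *Let $T=K^3$, $d_{jj}=0$, and $d_{ij}=K^2$ for $i\ne j$. Consider i.i.d. Bernoulli losses with mean $1/2$ for one arm and $1/2+1/K$ for the others. If an algorithm has regret at most $B\in[\sqrt T,K^2/32]$ against every oblivious adversary, then its pseudo-regret on this instance is at least $cT/B$.*

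Here $\rho_T=\sqrt T$, so every nearly minimax algorithm has pseudo-regret $\tilde\Omega(T^{1/2})$ on the instance. In contrast, Theorem 1 of Anonymous (2026), applied to the complete graph with common delay $d=K^2$ and gap $\Delta=1/K$, gives $O(\log^2(KT)/\Delta+\Delta d)=\tilde O(T^{1/3})$.

## 6 RELATED WORK

**Feedback graphs.** Alon et al. (2015) classify the regret at long horizons, and Kocák & Carpentier (2023) determine it at all horizons for graphs with self-loops. Chen et al. (2021) relate packing independent sets to the dual of a domination program. Our layered sets extend their notion, and our rounding is of the kind used by Alon et al. (2015).

**Delayed feedback.** Van der Hoeven & Cesa-Bianchi (2022) let the delay depend on the round and the observed arm, so no loss can be seen at two different speeds. Rakhlin & Sridharan (2013) use delayed full information to obtain variance-type bounds for bandits. Flaspohler et al. (2021) treat missing feedback through hints.

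**Graphs and delays.** The closest work is Anonymous (2026). It allows unknown delays that vary across rounds, whereas ours are known and vary across edges. The graphs of Cesa-Bianchi et al. (2016) connect agents, and those of Gatmiry & Schneider (2024) connect rounds.

**Techniques.** Observing worse arms at lower rates follows Bubeck & Slivkins (2012) and Anonymous (2026). The cover is the online primal–dual method of Buchbinder & Naor (2009), with caps added on the dual growth. The accounts are Prod weights (Cesa-Bianchi et al., 2007). The fact that one can bet against a baseline at negligible risk appears in Even-Dar et al. (2008) and Kapralov & Panigrahy (2011). Replacing a weight by a nonnegative unbiased estimate is the pseudo-marginal idea (Andrieu & Roberts, 2009). The adaptive upper bound combines implicit exploration (Neu, 2015) with the drift comparison of György & Joulani (2021).

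## 7 CONCLUSION

We characterized the minimax regret under edge-dependent delays. A single cutoff is optimal against an adaptive adversary, while all time scales can be used together against an oblivious one. The logarithmic factor in the oblivious bound is large, and we have not optimized it. The algorithm needs the matrix, the horizon and a feasible $R$, and we do not address how to compute $R$ efficiently. Matrices that violate $d_{jj}\le d_{ij}$, and matrices that change over time, remain open.

## REFERENCES

N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.

C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 2009.

Anonymous. Best-of-both-worlds learning with delayed graph feedback. Under review at ICLR 2027, 2026.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

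N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.

N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

H. Chen, Z. Huang, S. Li, and C. Zhang. Understanding bandits with graph feedback. *NeurIPS*, 2021.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey. Online learning with optimism and delay. *ICML*, 2021.

K. Gatmiry and J. Schneider. Adversarial online learning with temporal feedback graphs. *COLT*, 2024.

A. György and P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. *ICML*, 2021.

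P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.

T. Kocák and A. Carpentier. Online learning with feedback graphs: The true shape of regret. *ICML*, 2023.

S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. *AISTATS*, 2022.

## A THE COVER

*Proof of Lemma 3.* Let $Y_{l,j}$ be the increase of $Y_j$ in window $l$. A variable $z_i$ or $z'_i$ grows only while it is a term of a sum smaller than one. It therefore stays in $[\beta,1]$, and its logarithm grows by at most $\lambda/4$. This gives

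$$\sum_{j:\,i\to j}Y_{l,j}\le\frac{\kappa\lambda}4\quad\text{for all }i,l,\tag{9}$$

$$\sum_{l'\le l}\ \sum_{j:\,i\to j}Y_{l',j}\le\frac\lambda4\quad\text{if } i\in A_t\text{ throughout windows }1,\dots,l.\tag{10}$$

By the self-loop, every increase of $Y_j$ also increases $z_j$. Hence $Y_j\le\lambda/4$ at all times.

**Uncovered rounds.** If $j\in A_t$ remains uncovered in some round, then $Y_j$ has reached its cap, so $Y_j+\beta$ doubles in that window. This happens in at most $\log_2(1+\lambda/(4\beta))\le\lambda$ windows, which proves (a).

**Primal cost.** Let $\Gamma=\|z\|_1+\kappa\sum_l\|z'^{(l)}\|_1$, where $z'^{(l)}$ is the latest value of $z'$ in window $l$. The initial values contribute at most $K\beta(1+\kappa\lceil T/r\rceil)\le1$. While $Y_j$ is raised,

$$d\Gamma=\Big(\sum_{i:\,i\to j}\zeta_{t,i}\Big)dY\le dY.$$

Thus $\Gamma\le1+\sum_jY_j$ at the end. Since $\kappa=r/R\ge1$, the left side of (b) is at most $2\Gamma$.

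Call $(l,j)$ *early* if $j\in A_t$ in some round of a window after $l$. Let $Y^-$ be the sum of $Y_{l,j}$ over the early pairs. The cap in the last window of each arm gives $\sum_jY_j\le2Y^-+K\beta$. It remains to bound $Y^-$.

**Rounding.** Sample each early pair independently with probability $Y_{l,j}/\lambda\le1/4$. Discard a sampled pair $(l,i)$ if another sampled pair $(l',j)$ has $l'\le l$ and $i\to j$. By (10), a sampled pair survives with probability at least $3/4$.

Let $S_l$ consist of the arms of the surviving pairs of window $l$. These sets are disjoint because of the self-loops, and they satisfy (L1). Early pairs have $l\le\lceil T/r\rceil-1\le T/r$, so there are at most $T/r$ layers.

For each $(l,i)$, the number of sampled pairs $(l,j)$ with $i\to j$ has mean at most $\kappa/4$ by (9). A Chernoff bound shows that it exceeds $\kappa$ with probability at most $e^{-\kappa/6}$. Since $\kappa\ge\lambda^4$, condition (L2) fails with probability at most $KTe^{-\kappa/6}\le1/K$. At most $K$ pairs survive, so

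$$\alpha_{T/r,\kappa}(G_r)\ge\frac{3Y^-}{4\lambda}-1.$$

As $\alpha_{T/r,\kappa}(G_r)\ge1$, we obtain $Y^-\le3\lambda\alpha_{T/r,\kappa}(G_r)$. The last inequality in (b) is (1), which applies because $r\ge n>R$. □

## B ESTIMATES AND ACCOUNTS

We first record a deterministic variance bound. Fix a phase, an arm $j$, a level $k$ and $t\le T+1$. Over the live rounds $s\le t-n$ of the phase in which $j$ has level at most $k$,

$$\max_s\frac1{Q^t_{s,j}}\le2^kn,\qquad\sum_s\frac1{Q^t_{s,j}}\le8\lambda^22^kn^2.\tag{11}$$

Indeed, a round with level $k'$ and $r(s,t,j)=r$ has $Q^t_{s,j}\ge r/(2^{k'}n^2)$ by (4). By the maximality of $r$, either $s>t-2r$, or $2r\in\mathcal R$ and $j$ is not $2r$-covered. Lemma 3(a) bounds the number of such rounds by $2r+2\lambda r\le4\lambda r$. Summing over at most $\lambda$ values of $r$ and over $k'\le k$ gives (11).

*Proof of Lemma 4.* Fix deterministic $t_0<t$, $j$ and $k$. Consider the rounds $s\le t-n$ that belong to a phase started at $t_0$, are live for $j$, and in which $j$ has level at most $k$. These conditions, and the value $r(s,t,j)$, are determined before the draws of round $s$. On these rounds,

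$$2(1-c_s)(\hat\ell^{\,t}_{s,j}-\hat\ell_{s,0})-x_{s,j}$$

are martingale differences. By (11) and $T\le n^2$, they are bounded by $C2^kn$, and their predictable variance is at most $C\lambda^22^kn^2$. Freedman's inequality bounds their sum in absolute value by $C\lambda^{3/2}2^kn$, except with probability $2e^{-\lambda}$.

If $j$ has level $k$ in round $t-1$, then (5) omits at most $n+(k+1)\lambda n$ rounds of the phase, by Lemma 3(a). The total error is at most $\delta_k$ for large $C_0$.

For (b), the factors $\mathbf 1\{s\text{ live}\}x_{s,j}$ are predictable and bounded by one. Azuma's inequality gives the bound $\sqrt{2T\lambda}\le n$, except with probability $2e^{-\lambda}$. A union bound over at most $2\lambda KT^2$ events completes the proof. □

*Proof of Lemma 5.* We prove (a) and (b) by induction on $k$. For $k=0$, (a) holds because $y_{s_0,j}=0$. For $k\ge1$, the demotion rule and Lemma 4(a) give $y_{s_0,j}\ge a_k-\delta_{k-1}$. Part (b) at level $k-1$ gives $y_{s_0,j}\le a_k+\delta_k$. This proves (a).

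At a boundary $t\in(s_0,s_1)$ the phase continued, so $u_j<1$, and (2) gives $\hat y_{t,j}>a_k-\lambda^2\delta_k/4$. The arm was not demoted, so $\hat y_{t,j}<a_{k+1}$, unless $k$ is the last level. In that case $a_{k+1}>T$ and the upper bound in (b) is trivial. Now (b) follows from Lemma 4(a), from (a), and from the fact that $y_{t,j}$ moves by at most $n$ within a block.

For (c), the inequality $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$ gives

$$\Big|\log\frac{v_{t,j}}\beta+\eta_k\sum_{s_0\le s<t,\ s\text{ live}}2c_sx_{s,j}\Big|\le4\eta_k^2T.$$

The sum differs from $y_{t,j}-y_{s_0,j}$ by at most $n+\lambda n$, by Lemmas 4(b) and 3(a). It therefore differs from $\hat y_{t,j}-a_k$ by at most $3\delta_k$. Hence $|\log(v_{t,j}/u_j)|\le3/\lambda+4\eta_k^2T\le\log2$.

For (d), note that $\pi_j\ge1/(2K)$ always, and that $(1+2\eta_0)^{2n}\le2$. If the account was opened in the current or the previous block, then $\bar v_{t,j}\le2\beta\le\pi_j/2$. Otherwise, let $t'$ be the first round of the previous block. The phase continued at $t'$, where $\pi$ was computed, and $t-\tau\ge t'$. By (c), $\bar v_{t,j}\le2v_{t',j}\le4u_j\le\pi_j/2$. □

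## C THE THREE TERMS

*Proof of Lemma 6.* We work on $\mathcal E$.

**Base.** Fix a phase ending at the boundary $t_1$. We define $g$ by (3) also for the last phase. Let $\bar y_j$ be the value of $y_{t,j}$ when the level-$0$ account of $j$ is closed. By the definition of $b_s$,

$$\sum_jw_j\bar y_j=\sum_s\ \sum_{j\text{ of level }0\text{ in round }s}w_jx_{s,j}=0.\tag{12}$$

Lemmas 4(a) and 5 give the following.

- An arm that was never demoted has $\bar y_j=y_{t_1,j}\ge-\lambda^2\delta_0$ and $\bar y_j-2\delta_0\le g_j\le y_{t_1,j}$.
- A demoted arm has $\lambda^4\delta_0\le\bar y_j\le a_1+\delta_1$, so $g_j\ge\bar y_j-3\lambda^2\delta_0$. It also has $g_j\le y_{t_1,j}$, since $a_k-\lambda^2\delta_k$ increases in $k\ge1$.

By (12), the demoted arms have total weight at most $\lambda^{-2}$. Consequently $\langle w,g\rangle\ge-5\delta_0$. Moreover $|g_j|\le H:=3\lambda^4\delta_0$.

The weights $w$ are those of exponential weights with rate $\gamma=1/(\lambda^8\delta_0)$ on the vectors $g$. The standard regret bound for losses in $[-H,H]$ gives

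$$\mathrm{Base}\le-\sum_{\rm phases}g_{j^*}\le-\sum_{\rm phases}\langle w,g\rangle+\frac{\log K}\gamma+\frac{N\gamma H^2}2\le\lambda^9\delta_0+10N\delta_0.$$

**Exploration.** Fix a phase and a cover $(k,r)$. An arm $i$ belongs to $A_t$ on an initial interval of the phase. By Lemma 5(b), $y_{t,i}$ stays in an interval of length $3\lambda^4\delta_k$ up to and including the end of that interval. Since $z_{t,i}$ is nondecreasing, summation by parts gives

$$\sum_tz_{t,i}\mathbf 1\{i\in A_t\}x_{t,i}\le3\lambda^4\delta_k\max_tz_{t,i}.$$

With Lemma 3(b) and $R\le\delta_k$, we get $\sum_t\langle\zeta_t,x_t\rangle\le C\lambda^5\delta_kR^2/r$. After multiplication by $r/(2^kn^2)$, this is at most $C\lambda^{-3}\delta_0$. There are at most $\lambda^2$ covers, so a phase contributes at most $\delta_0$.

**Bets.** Condition on $\mathcal C$ and on $J_t=j$, and let $k$ be the level of $j$. The factors of (7) with $c_s=0$ equal one. Because the losses are fixed, each other factor is a function of the seed of its own round. The factors are therefore independent, and $\hat v_t$ has mean $\bar v_{t,j}$.

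More precisely, $X=\hat v_t/\bar v_{t,j}=\prod_s(1+\xi_s)$ with independent centered $\xi_s$. The at most $2n$ probe estimates are bounded by $n$ and have second moment at most $n$. Together with (11), this gives

$$|\xi_s|\le C\lambda^{-3},\qquad\sum_s\mathbb E\xi_s^2\le C\eta_k^2(\lambda^22^kn^2+n^2+T)\le C\lambda^{-4}.$$

Using $1+x\le e^x$, and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb EX^{2\lambda}\le\exp\Big(4\lambda^2\sum_s\mathbb E\xi_s^2\Big)\le2.$$

By Lemma 5(d), the truncation in $P_t$ removes in expectation at most

$$\mathbb E(\hat v_t/\pi_j-1)_+\le\mathbb E(X/2)^{2\lambda}\le e^{-\lambda}.$$

Averaging over $J_t\sim\pi$ yields

$$\mathbb E[P_tx_{t,J_t}\mid\mathcal C]\le\sum_jc_t\mathbf 1\{t\text{ live for }j\}\,\bar v_{t,j}x_{t,j}+e^{-\lambda}.$$

We have $|v_{t,j}-\bar v_{t,j}|\le4\eta_0\tau\bar v_{t,j}$ and $\sum_j\bar v_{t,j}\le1/2$. After replacing $\bar v$ by $v$, the errors over all rounds thus total at most $T(2\eta_0\tau+e^{-\lambda})\le n$. Within an account, (6) gives

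$$c_t\mathbf 1\{t\text{ live for }j\}\,v_{t,j}x_{t,j}=\frac{v_{t,j}-v_{t+1,j}}{2\eta_k}.$$

The sum over rounds telescopes:

$$\mathbb E[\mathrm{Bet}\mid\mathcal C]\le n+\frac18\sum_{\rm accounts}\lambda\delta_k\,(\beta-\text{closing value}).$$

In one phase, the terms with $\beta$ sum to at most $2KT\beta\lambda\delta_0\le\delta_0$. All closing values are positive. Each of the first $N-1$ phases ends with $\sum_ju_j\ge1/16$, so by Lemma 5(c) the accounts closed at that time have total value at least $1/32$. Since $\delta_k\ge\delta_0$, the claim follows. □

## D LOWER BOUNDS AGAINST AN OBLIVIOUS ADVERSARY

It suffices to give a distribution over loss sequences with large expected regret.

**Lemma 8** (Testing within a window). *Let $W$ be an interval of $r$ rounds, suppose that $G_r$ has all self-loops, and let $0<\varepsilon\le1/4$ with $\varepsilon^2r\ge1/64$. Let $\nu,\nu'$ be laws of independent Bernoulli losses that agree until the end of $W$, except for arm $j$ during $W$. Its mean there lies in $[1/2,1/2+\varepsilon]$ under $\nu$ and equals $1/2-\varepsilon$ under $\nu'$. Let*

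$$o_{W,j}=\mathbb E_\nu\big|\{t\in W:I_t\to j\text{ in }G_r\}\big|.$$

*If $o_{W,j}\le1/(256\varepsilon^2)$, then under $\nu'$ arm $j$ is played at most $r/2$ times in $W$ in expectation.*

*Proof.* A loss $\ell_{s,j}$ with $s\in W$ can be received before the last decision in $W$ only if $I_s\to j$ in $G_r$. Each such observation has relative entropy at most $(2\varepsilon)^2/(3/16)\le32\varepsilon^2$.

By the chain rule, the laws of the actions up to the end of $W$ have relative entropy at most $32\varepsilon^2o_{W,j}\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. Under $\nu$, the expected number of plays of $j$ in $W$ is at most $o_{W,j}\le r/4$. Under $\nu'$ it is therefore at most $r/2$. □

*Proof of the oblivious lower bound in Theorem 1.* Choose $j$ with $d_{jj}\ge\tau-1$, so that $d_{ij}\ge\tau-1$ for all $i$. On each of $\lfloor T/\tau\rfloor$ disjoint intervals of length $\tau$, let the loss of $j$ be one independent fair bit. Let all other losses be $1/2$. No bit is observed in time to be used in its own interval, so the expected loss of the learner is $T/2$. Khintchine's inequality gives

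$$\mathcal V_T^{\rm obl}\ge c\sqrt{\tau T}.\tag{13}$$

We may now assume that $R:=\rho_T/2\ge\sqrt{\tau T}$. Since $R$ is not feasible, there are $r\in(R,T]$ and a $(T/r,r/R)$-layered set of $G_r$ of size greater than $R^2/r\ge1$. Remove one arm $j^*$ from its last nonempty layer. The remaining set $S=\bigcup_lS_l$ has $|S|\ge R^2/(2r)$, and $j^*$ has no edge into $S$.

Let $\varepsilon=R/(4r)$, so that $\varepsilon\le1/4$ and $\varepsilon^2r\ge1/16$. Assign consecutive windows $W_l$ of length $r$ to the layers. Under $\nu$, the mean of arm $i$ in $W_l$ is

$$\tfrac12+\varepsilon\,|\{j\in S_l:i\to j\}|,$$

which is at most $3/4$ by (L2). All losses are zero after the last window.

Suppose that $o_{W_l,j}\le1/(256\varepsilon^2)$ for some $j\in S_l$. Define $\nu'$ by changing the mean of $j$ in $W_l$ to $1/2-\varepsilon$ and setting all later losses to zero. By (L1), arm $j$ has the smallest possible mean, $1/2$, before $W_l$. Lemma 8 shows that the regret against $j$ under $\nu'$ is at least $\varepsilon r/2=R/8$.

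Otherwise, the regret against $j^*$ under $\nu$ is

$$\varepsilon\sum_l\sum_{j\in S_l}o_{W_l,j}\ge\frac{|S|}{256\varepsilon}\ge\frac R{128}.\qquad\square$$

*Proof of Proposition 7.* Let $d=K^2$ and $\varepsilon=8B/d\in[1/K,1/4]$. Consider the first $m=\lfloor B/K\rfloor\le K$ windows of length $d$. The graph $G_d$ has only self-loops, so $o_{W,j}$ counts the plays of $j$.

Fix one such window $W$ and a suboptimal arm $j$. Change the mean of $j$ in $W$ to $1/2-\varepsilon$ and set all later losses to zero. The expected regret against $j$ before $W$ is at least $-md/K\ge-B$. If $o_{W,j}\le1/(256\varepsilon^2)$, then Lemma 8 gives total regret at least $\varepsilon d/2-B=3B$, a contradiction.

Hence the pseudo-regret on the original instance is at least

$$\frac{m(K-1)}{K}\cdot\frac1{256\varepsilon^2}\ge c\,\frac BK\cdot\frac{K^4}{B^2}=\frac{cT}B.\qquad\square$$

## E ADAPTIVE ADVERSARIES

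### E.1 Lower bound

By (13), we may assume that $R:=\rho_T^{\rm ad}/2\ge\sqrt{\tau T}$. Let $r=\lfloor R^2/T\rfloor\ge\tau$. Since $\sqrt{rT}\le R$, we have $U_T(G_r)>R$. So $G_r$ has a $(1,T/R)$-layered set $S$ of size $r+1$.

Give loss $1$ to the arms outside $S$, and loss $1/2$ to one arm of $S$. For each of the other $r$ arms $j$, cut time into *runs*, and let the loss of $j$ be a fresh fair bit on each run. A run ends after a round with $I_t\to j$ in $G_r$, after it has lasted $r$ rounds, or at time $T$.

No observation of a run's bit can be used during that run. Flipping the bit therefore changes no action up to the end of the run, and it does not change the length of the run. This has two consequences.

- The expected loss of the learner is $(T+O)/2$, where $O$ is the expected number of plays outside $S$.
- The sum $M_j=\sum_t(1-2\ell_{t,j})$ is a martingale over the runs of $j$, whose increments are the run lengths with fair signs.

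Comparing with the better of $j$ and the constant arm, the regret is at least $O/2+\mathbb E|M_j|/4$. If $O\ge R$, we are done.

Otherwise, we count the runs of all $r$ arms. Plays in $S$ end at most $T$ runs by (L1). Other plays end at most $OT/R\le T$ runs in expectation by (L2). The length limit ends at most $T$ runs, and the horizon ends $r$. The expected total is at most $4T$.

The run lengths sum to $rT$. The Cauchy–Schwarz and Jensen inequalities give $\sum_j\mathbb EM_j^2\ge(rT)^2/(4T)$, so some $j$ has $\mathbb EM_j^2\ge rT/4$. The squared run lengths of $j$ sum to at most $rT$ on every path, and Burkholder's inequality gives $\mathbb EM_j^4\le C(rT)^2$. By Hölder's inequality,

$$\mathbb E|M_j|\ge\frac{(\mathbb EM_j^2)^{3/2}}{(\mathbb EM_j^4)^{1/2}}\ge c\sqrt{rT}\ge\frac{cR}{\sqrt2}.\qquad\square$$

### E.2 Upper bound

Let $R=2\rho_T^{\rm ad}$, and let $r$ attain the minimum that defines $\rho_T^{\rm ad}$. We may assume $R\le T/\lambda^2$. Then $rT\le R^2$ and $T\alpha_{1,T/R}(G_r)\le R^2$. Set $\gamma=R/T$ and $\eta=1/R$, and let $Q_j(p)=\sum_{i:\,i\to j}p_i$ in $G_r$.

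**Lemma 9** (Exploration distribution). *For every distribution $q$ there is a distribution $\pi$ such that $p=(1-\gamma)q+\gamma\pi$ satisfies*

$$F:=\sum_j\frac{q_j}{Q_j(p)+\eta}\le F_0:=32\lambda^2R^2/T.$$

*Proof.* Let $\pi$ minimize $F$, and write $D_j=Q_j(p)+\eta\in[\eta,2]$. First-order optimality gives, for every $i$,

$$\sum_{j:\,i\to j}\frac{q_j}{D_j^2}\le\sum_j\frac{q_jQ_j(\pi)}{D_j^2}\le\frac F\gamma.$$

Some dyadic class $U=\{j:\theta\le D_j<2\theta\}$ contributes at least $F/\lambda$ to $F$. Let $Y_j=q_j\mathbf 1\{j\in U\}/\theta$. Then $F/\lambda\le\sum_jY_j\le1/\theta$, and

$$\sum_{j:\,i\to j}Y_j\le\frac{4\theta F}\gamma\le\frac{4\lambda}\gamma\quad(i\in[K]),\qquad\sum_{i:\,i\to j}Y_i\le\frac{2D_j}\theta\le4\quad(j\in U).$$

Sample each $j$ independently with probability $Y_j/(8\lambda)$, and discard the sampled arms that have another sampled in-neighbor. A sampled arm survives with probability at least $1/2$, and the survivors form an independent set.

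By a Chernoff bound, some arm has more than $1/\gamma$ sampled out-neighbors with probability at most $Ke^{-1/(6\gamma)}\le1/K$. Hence $\alpha_{1,1/\gamma}(G_r)\ge F/(16\lambda^2)-1$. The claim follows from $1\le\alpha_{1,1/\gamma}(G_r)\le R^2/T$. □

The algorithm sets $q_t\propto\exp(-\eta\sum_{s\le t-r}\hat\ell_s)$ and plays the distribution $p_t$ of Lemma 9. Its estimates are

$$\hat\ell_{t,j}=\frac{\ell_{t,j}\mathbf 1\{I_t\to j\}}{Q_j(p_t)+\eta}.$$

We add five inequalities.

1. Mixing in $\pi$ costs $\sum_t\langle p_t-q_t,\ell_t\rangle\le\gamma T=R$.
2. The bias satisfies $\mathbb E\langle q_t,\ell_t-\hat\ell_t\rangle\le\eta F_0$.
3. Nonnegativity gives $q_{t+r,j}\ge q_{t,j}(1-\eta\sum_{t-r<s\le t}\hat\ell_{s,j})$. The vector $q_t$ is determined by the rounds up to $t-r$, and every estimate has conditional mean at most one. So each $s<t$ contributes at most $\eta$ to $\mathbb E\langle q_t-q_{t+r},\hat\ell_t\rangle$, and $s=t$ contributes at most $\eta F_0$.
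4. The be-the-leader inequality gives $\sum_t\langle q_{t+r},\hat\ell_t\rangle-\min_j\sum_t\hat\ell_{t,j}\le\eta^{-1}\log K$.
5. Since $x/(1+x)\le\log(1+x)$, we have $e^{\eta\hat\ell_{t,j}}\le1+\eta\ell_{t,j}\mathbf 1\{I_t\to j\}/Q_j(p_t)$. Thus $\exp(\eta\sum_{s\le t}(\hat\ell_{s,j}-\ell_{s,j}))$ is a supermartingale, and $\mathbb E\max_j\sum_t(\hat\ell_{t,j}-\ell_{t,j})\le\eta^{-1}\log K$.

None of these steps requires an oblivious adversary. The regret is at most

$$R+\eta T(r+2F_0)+2R\log K\le C\lambda^2R,$$

which completes the proof of Theorem 1. □

## F METRIC DELAYS AND THE EXAMPLES

*Proof of Corollary 2.* In a symmetric graph every layered set is independent, so $\alpha_{m,\kappa}(G_r)\le P(r)$. By the triangle inequality, a set with pairwise distances at least $r$ is $(1,1)$-layered in $G_{\lceil r/2\rceil}$. Hence $\alpha_{m,\kappa}(G_{\lceil r/2\rceil})\ge P(r)$.

Let $M=\max_{r\le T}\min\{r,\sqrt{rP(r)}\}\ge\sqrt T$. The first inequality shows that $M$ is feasible. If $R<M/2$ and $r$ attains the maximum, the second shows that (1) fails at $\lceil r/2\rceil$. Thus $M/2\le\rho_T\le M$.

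The same two inequalities give

$$\min\{T,\sqrt{TP(2r)}\}\le U_T(G_r)\le\min\{T,\sqrt{TP(r)}\},$$

which proves the adaptive formula. □

In both examples of Section 2, $\tau=1$. For $r>d$, the graph $G_r$ is complete, so (1) holds there for every $R\ge\sqrt T$. It remains to consider $r\le d$.

**The hub.** Condition (L2) at the hub limits each layer to $\lfloor r/R\rfloor$ arms, and the other arms can fill $\lfloor T/r\rfloor$ layers of this size. So $\alpha_{T/r,r/R}(G_r)\asymp T/R$. Up to constants, feasibility means $R\ge d$ or $dT\le R^3$. Since $\sqrt T\le(dT)^{1/3}\le d$, we get $\rho_T\asymp(dT)^{1/3}$.

**Cliques and chains.** For cliques, $\alpha_{m,\kappa}(G_r)=b$ and $rb\le T$, so $\rho_T=\sqrt T$. For chains, let $S_l$ contain the $l$-th largest arm of each group. These $b\le T/r$ layers contain all $b^2$ arms and satisfy (L1) and (L2) with $\kappa=1$. Hence $\rho_T=\min\{d,\sqrt{db^2}\}=T^{5/8}$. In both cases $\alpha_{1,\kappa}(G_r)=b$ for every $\kappa$, so the undelayed complexities agree.
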